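# Rounds versus Evaluations in Generalized Geometric Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $m$ Lipschitz convex functions, each depending on its own $d\ge2$ bounded variables, is to be minimized over a known closed convex cone. The functions and their subgradients are evaluated separately, and the results are pooled at the end of each round. For fixed $d$, accuracy $m^{-c}$ with $c\ge1/2$ fixed, and $\ln^4m\le R\le\sqrt m$ rounds, the number of evaluations per function that is necessary and sufficient is $(m/R^2)^{(d-2)/4}$, up to a factor $m^{o(1)}$. Only rounds and evaluations are counted.

**Key words:** Generalized geometric programming, geometric Lagrangian, saddle points, decomposition, oracle complexity, rescaling.

**TABLE OF CONTENTS**

1. Introduction
2. The unconstrained case (2.1. Saddle points; 2.2. Lower bounds)
3. The constrained case

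References

## 1. Introduction

Geometric programming places the linear structure of a problem in a cone and leaves the nonlinear structure in a sum of functions of few variables, called here *blocks*. Peterson [1] showed that the saddle points of the geometric Lagrangian respect this division. They are characterized by conditions that involve only the cone, together with a subgradient condition that splits over the blocks.

This paper measures what the division is worth. Suppose that the cone is known and that all work with it is free. How much must be learned about each block, and how often must the findings be pooled, before an approximate saddle point can be produced? The question concerns every decomposition method, from that of Dantzig and Wolfe [2] to the inner and outer linearizations of Bertsekas and Yu [3].

For $m$ Lipschitz convex blocks of fixed dimension $d\ge3$ on bounded domains, and for inverse-polynomial accuracy at least as fine as $m^{-1/2}$, the answer is the relation
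$$R\,Q^{2/(d-2)}=m^{1/2+o(1)}$$
between the number $R$ of rounds and the number $Q$ of evaluations per block. Theorem 1 attains this curve along its whole length with a deterministic method. Theorem 2 shows that no method does better, even with randomization.

The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan and Ye [4]. For fixed $d$ they reach accuracy $\varepsilon$ with $O(m\log(m/\varepsilon))$ evaluations, made one after another. As they explain, interior-point methods [5] take about $\sqrt m$ iterations, and their robust versions need nearly linearly many evaluations in total when $d$ is fixed. That is essentially one end of the curve. Scalar blocks admit reductions to linear programming, such as that of Hochbaum and Shanthikumar [6]. The lower bounds on rounds in [7,8,9] use individual functions of high dimension, and so do not apply to small blocks. To my knowledge, neither the rest of the curve nor its optimality has been established before.

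Several ingredients are borrowed. Lemma 1a uses the polytope approximation of Dudley [10] and of Bronshtein and Ivanov [11]. The balancing of primal and dual moments in Lemma 1c is related to the rescaling of Briët, Dadush and Pokutta [12], and its fixed-point step follows the idea of defensive forecasting [13]. Theorem 2 uses pointer chasing [14], with an encoding of the past that resembles a tree code [15].

The results concern information rather than running time. The method of Theorem 1 is not claimed to be computationally efficient, and the polyhedral cone of Theorem 2 is given by exponentially many generators.

Section 2 treats the unconstrained case, and section 3 reduces the constrained case to it. Besides the convex minimax theorem, two standard facts are prerequisites.

(F1) *Centers of gravity* [16]. A convex function whose values range over an interval of length $V$ on a known compact convex subset of $E_d$ can be minimized to within $\gamma$ with $O(d\ln(2+V/\gamma))$ evaluations of its value and a subgradient. The point returned is one of those evaluated.

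(F2) *Fixed points* [17]. If $\mathcal K$ is a nonempty compact convex subset of a Hausdorff locally convex space, and $W(p,p')$ is continuous on $\mathcal K\times\mathcal K$ and concave in $p'$, then some $p$ maximizes $W(p,\cdot)$.

## 2. The unconstrained case

Fix $d\ge2$. Implied constants depend only on $d$ unless otherwise stated. Vectors carry the Euclidean norm $|\cdot|$, and matrices carry the trace inner product and its norm $\|\cdot\|$.

Let $g_k$, $k=1,\dots,m$, be a convex function on a compact convex set $C_k\subseteq[-1,1]^d$. (Blocks of smaller dimension are thereby included.) Put $C=\prod C_k$ and $g(x)=\sum g_k(x^k)$, and let $X\subseteq E_{md}$ be a closed convex cone that meets $C$.

**PROBLEM $\mathcal A$.** *With $S=X\cap C$, find $\varphi=\min_{x\in S}g(x)$ and a point attaining it.*

**DEFINITION.** An *evaluation* of block $k$ at $p\in C_k$ returns $g_k(p)$ and a subgradient, which is assumed to have norm at most $1$. A *method* knows $X$ and the $C_k$, and proceeds in *rounds*. In a round, each block is evaluated at a possibly empty sequence of points. Each point may depend on all earlier rounds and on earlier answers from the same block, but not on answers from other blocks in the same round.

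### 2.1. Saddle points

Let $h$ be the conjugate of $g$, and let $Y=\{y\mid\langle x,y\rangle\ge0\text{ for all }x\in X\}$. The geometric Lagrangian of [1] is $L_g(x;y)=\langle x,y\rangle-h(y)$. For $x\in S$ and $y\in Y$ we have $\sup L_g(x;\cdot)=g(x)$ and $\inf_XL_g(\cdot\,;y)=-h(y)$.

**DEFINITION.** An *$\varepsilon$-saddle point* is a pair $x\in S$, $y\in Y$ with $g(x)+h(y)\le\varepsilon$.

Such a pair certifies that $g(x)\le\varphi+\varepsilon$.

**Theorem 1.** *Let $0<\varepsilon\le1$, $1\le T\le\sqrt m$ and $\Lambda=\ln(3m/\varepsilon)$. There is a deterministic method that finds an $\varepsilon$-saddle point for problem $\mathcal A$ in $O(T\Lambda^3)$ rounds and evaluates each block*
$$O\big((m/T^2)^{(d-2)/4}\Lambda^{13}\big)$$
*times.*

**Proof.** By adding zero blocks, we may assume that $m$ exceeds any given constant. Put
$$\eta=\eta_0T/\sqrt m,\qquad\delta=\varepsilon/(64m),$$
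where the constant $\eta_0\in(0,1)$ is chosen in Lemma 1c.

Each evaluation gives an affine minorant of its block, called a *cut*. At any moment, let $\hat g_k$ be the maximum of the cuts of block $k$, and let $\hat h_k(v)=\max_p[\langle p,v\rangle-g_k(p)]$ over the points $p$ evaluated so far. Their sums satisfy $\hat g\le g$ and $\hat h\le h$, and can only increase with time.

A *center* consists of an evaluated point $x\in S$ and an affine function $\ell=\sum\ell_k$, where each $\ell_k$ is a convex combination of cuts of block $k$. We write $y$ for the gradient of $\ell$, and put $\varphi_0=\min_S\ell$. The *gap* of the center is $G=g(x)-\varphi_0$. The center is fixed in the following three lemmas.

**Lemma 1a.** *Given a block and an invertible $d\times d$ matrix $M$, one round of*
$$O\big(\eta^{-(d-2)/2}\Lambda^2(\Lambda+\ln(\|M\|\|M^{-1}\|))\big)$$
*evaluations of that block ensures that the following holds from then on. With the block index suppressed, for all $w\in C$ and $|v|\le1$, and with $\xi=w-x$, $\zeta=v-y$,*
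$$\tfrac23\langle\xi,\zeta\rangle\le a+b-\tfrac12e+\eta|M\xi||M^{-\top}\zeta|+4\delta,\tag{1}$$
*where $a=\hat g(w)-\ell(w)$, $b=g(x)+\hat h(v)-\langle x,v\rangle$ and $e=g(x)-\ell(x)$ are nonnegative.*

We call these evaluations a *survey* of the block with $M$.

**Proof.** The function $F=g-\ell$ is $2$-Lipschitz, and $0\le F\le4\sqrt d$. Let the radii $s$ run through a geometric progression of ratio $3/2$ from $\delta/(\sqrt d\|M^{-1}\|)$ until it passes $2\sqrt d\|M\|$. Let the levels $t$ run through another from $\delta$ until it passes $4\sqrt d$.

For each facet of each cube $[-s,s]^d$, consider the sphere of radius $2s\sqrt d$ about the center of the facet, within its hyperplane. Choose an $s\sqrt\eta$-net of this sphere with $O(\eta^{-(d-2)/2})$ points. For each net point $c$ and level $t$, use (F1) to minimize
$$\frac{|M(p-x)-c|}{s}+\frac{4\sqrt d}{\delta}\max(F(p)-t,0)$$
to within $\eta/2$ over those $p\in C$, if any, for which $M(p-x)$ lies in the facet. Call the result $p_c$. The number of evaluations is as stated.

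We first prove (1) with $F(w)$ in place of $a$. If $|\xi|\le\delta$, it follows from $F(w)\ge e-2\delta$, $b\ge0$ and $|\zeta|\le2$. Otherwise there is a $\tau\in[2/3,1]$ such that $z=\tau M\xi$ lies in one of the facets. Let $t$ be the least level with $t\ge F(x+\tau\xi)$. Comparison with $x+\tau\xi$ shows that the corresponding points satisfy
$$F(p_c)\le t+\delta\le\tfrac32\big(\tau F(w)+(1-\tau)e\big)+2\delta,\qquad|M(p_c-x)-c|\le|z-c|+s\eta/2.$$

Let $D$ be the distance from $z$ to the convex hull of the vectors $M(p_c-x)$. If $D>0$, let $n$ be the unit vector from the nearest point of the hull toward $z$. Some net point has the form $c=z+\varrho n+o$ with $\varrho\ge s$ and $|o|\le s\sqrt\eta$. For that point,
$$D+\varrho+\langle n,o\rangle\le|M(p_c-x)-c|\le\varrho+\langle n,o\rangle+\frac{|o|^2}{2\varrho}+\frac{s\eta}2 .$$
Hence $D\le s\eta\le\eta|M\xi|$.

Since $b-e=\max_p[\langle p-x,\zeta\rangle-F(p)]$ over the evaluated points, averaging over the $p_c$ gives
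$$b-e\ge\tau\langle\xi,\zeta\rangle-\eta|M\xi||M^{-\top}\zeta|-\tfrac32\big(\tau F(w)+(1-\tau)e\big)-2\delta .$$
Multiply by $2/(3\tau)\le1$ and rearrange. The coefficient of $e$ becomes $1/(3\tau)-1\le-1/2$, as required.

Finally, the function $\hat g$ at the end of the survey is itself an admissible block for which all the answers received are valid. The argument therefore applies to it, which gives (1). Later evaluations only increase $a$ and $b$. q.e.d.

Put $\mu(v)=\min_{w\in S}\langle w,v\rangle$, and define the sets of primal and dual *candidates*
$$\mathcal P=\{w-x\mid w\in S,\ \hat g(w)\le\varphi_0+G/8\},$$
$$\mathcal D=\{v-y\mid|v^k|\le1\text{ for all }k,\ \mu(v)-\hat h(v)\ge g(x)-G/8\}.$$
These compact sets are known to the method and shrink with time. Our aim is to empty one of them.

**Lemma 1b.** *Suppose that $G>\varepsilon/2$ and that each block $k$ has been surveyed with $M_k$. For $\xi\in\mathcal P$ and $\zeta\in\mathcal D$, the number $Z=\sum_k|M_k\xi^k||M_k^{-\top}\zeta^k|$ satisfies*
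$$\sum_k|\langle\xi^k,\zeta^k\rangle|\le12\eta Z\qquad\text{and}\qquad\eta Z\ge\varepsilon/16.\tag{2}$$

**Proof.** Let $a,b,e$ now denote sums over the blocks, and put $E=\eta Z+4m\delta$. The numbers $r_0=\ell(x)-\varphi_0$, $r_1=\ell(w)-\varphi_0$ and $r_2=\langle x,v\rangle-\mu(v)$ are nonnegative, and
$$e+r_0=G,\quad a+r_1\le G/8,\quad b+r_2\le G/8,\quad\langle\xi,\zeta\rangle\ge r_0-r_1-r_2.$$
Summing (1) gives $E\ge G/4$. Applying (1) only to the positive terms gives
$$\sum_k|\langle\xi^k,\zeta^k\rangle|\le3(a+b+E)+r_1+r_2\le6E.$$
Since $4m\delta<G/8\le E/2$, we have $E\le2\eta Z$, and (2) follows. q.e.d.

Let $\chi(s)=s^2$ for $0\le s\le1$ and $\chi(s)=2s-1$ for $s\ge1$. The *size* of a family $(M_k)$ at scale $\lambda>0$ is
$$\max_{\xi\in\mathcal P,\ \zeta\in\mathcal D}\ \sum_k\big[\chi(\lambda|M_k\xi^k|)+\chi(\lambda|M_k^{-\top}\zeta^k|)\big].$$

**Lemma 1c.** *There are constants $\eta_0$ and $K\ge1$ with the following property. Suppose that $G>\varepsilon/2$ and that a family has size at most $KT$ at scale $\lambda$. Then $O(T\ln m)$ rounds, with $O(\ln^4m)$ surveys of each block, either empty $\mathcal P$ or $\mathcal D$ or produce a family of size at most $KT/4$ at that scale. Each matrix used is obtained from the given one by a left factor $N$ with $\ln\|N\|+\ln\|N^{-1}\|=O(\ln^4m)$.*

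**Proof.** The first inequality in (2) is homogeneous, so we rescale the candidates and take $\lambda=1$. We will choose $K$ at the end, and we assume $m$ large in terms of $K$.

Put $\chi_1(s)=s$, $\chi_2=\chi$ and $\omega(s)=\min(s^2,s)$. Define $\Pi_i(z)=\chi_i'(|z|)zz^\top/|z|$, with $\Pi_i(0)=0$. Directly from these definitions,
$$\chi_i(|z|)\le\operatorname{tr}\Pi_i(z)\le2\chi_i(|z|),$$
$$\langle\Pi_1(z),\Pi_1(z')\rangle\le|\langle z,z'\rangle|,\qquad\langle\Pi_2(z),\Pi_2(z')\rangle\le4\omega(|\langle z,z'\rangle|).\tag{3}$$
Taylor expansion gives an absolute constant $K_0\ge2$ such that, for symmetric $H$ with $\|H\|\le1$,
$$\chi_i(|\exp(H)z|)\le(1+K_0\|H\|^2)\chi_i(|z|)+\langle H,\Pi_i(z)\rangle.\tag{4}$$

*The potential.* Each block carries matrices $M_{k1},M_{k2}$, both initially the given one, and a weight $u_k$, initially $m^{-2}$. A *forecast* $p$ is a pair of probability measures on $\mathcal P$ and $\mathcal D$, from which $\xi$ and $\zeta$ are drawn independently. With $\alpha=1/\ln m$, put
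$$f_{ki}=\frac1m+\mathbb E\big[\chi_i(|M_{ki}\xi^k|)+\chi_i(|M_{ki}^{-\top}\zeta^k|)\big],\qquad F_k=f_{k1}^{\alpha}f_{k2}^{1-\alpha},$$
$$\Psi=\sum_k\big[F_k+u_k\ln(mF_k)\big].$$
The function $\Psi$ is concave in $p$, and all its terms are nonnegative. Initially $f_{k1}/f_{k2}\le m^2$, so $\Psi\le20KT\le m$ for every forecast. Whenever $\Psi\le m$ we have $f_{k2}\le m^2$, and hence
$$\ln(mF_k)\le2/\alpha,\qquad f_{k2}\le\exp(3)F_k.\tag{5}$$

*One step.* Given a forecast, put
$$U_{ki}=\mathbb E\,\Pi_i(M_{ki}\xi^k),\quad V_{ki}=\mathbb E\,\Pi_i(M_{ki}^{-\top}\zeta^k),\quad D_{ki}=(U_{ki}-V_{ki})/f_{ki}.$$
With $c=1/(4\sqrt d)$, define
$$H_{ki}=-\frac{\max(\|D_{ki}\|-c,0)}{K_0}\,\frac{D_{ki}}{\|D_{ki}\|},\qquad s_k=\|H_{k1}\|+\|H_{k2}\|,$$
where $H_{ki}=0$ if $D_{ki}=0$. Note that $\|H_{ki}\|\le1$. Replace $M_{ki}$ by $\exp(H_{ki})M_{ki}$ and $u_k$ by $(1+\alpha^3s_k)u_k$.

By (4), this multiplies $f_{ki}$ by at most $1-c\|H_{ki}\|$, and hence $F_k$ by at most $\exp(-c\alpha s_k)$. By (5), if $\Psi\le m$, it lowers $\Psi$ at this forecast by at least
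$$\frac{c\alpha}2\sum_ks_k(F_k+u_k).\tag{6}$$

The new state depends continuously on the forecast in the weak topology. By (F2) we can therefore choose a forecast that *maximizes the potential of the state it produces*. We do so at every step. Since the candidate sets shrink, later forecasts cannot raise the potential again. Thus $\Psi\le20KT$ throughout, and the quantities (6) sum to at most $20KT$.

Every block is surveyed at the start. It is surveyed again, with both of its matrices, as soon as the sum of its $s_k$ since its last survey exceeds $1$. A step thus takes at most one round. At the start of every step the current norms are within a factor $\exp(1)$ of surveyed ones. So, for any choice of indices $i(k)\in\{1,2\}$,
$$\sum_k|\langle\xi^k,\zeta^k\rangle|\le90\eta\sum_k|M_{k,i(k)}\xi^k||M_{k,i(k)}^{-\top}\zeta^k|.\tag{7}$$

*Counting.* From (6), at all times
$$\sum_ku_k\le1/m+40\alpha^2KT/c\le2T.$$
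Consequently the $s_k$ of any one block sum to $O(\ln^4m)$. This gives the bounds on the surveys and on the matrices.

Call block $k$ *balanced* at a step if $\|D_{k1}\|,\|D_{k2}\|\le2c$. An unbalanced block has $s_k\ge c/K_0$. By (6), within $O(KT\ln m)$ steps there is one at which
$$\sum_{k\text{ unbalanced}}F_k\le1.\tag{8}$$
It remains to show that the family $(M_{k2})$ at the start of this step has size $O(T)$, with a constant independent of $K$.

*The size.* Put $\Phi=\sum F_k$. Differentiate the updated potential at the chosen forecast in the direction of a pair of point masses. By (5), its partial derivative in $f_{k2}$ is bounded below by a positive constant, and that in $f_{k1}$ is nonnegative. Also $\sum_{k,i}f_{ki}\,\partial\Psi/\partial f_{ki}=\sum(F_k+u_k)$. Maximality therefore bounds the size of the updated family by $O(\Phi+T)$. One step changes sizes by a bounded factor, so
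$$\text{the size of }(M_{k2})\text{ is }O(\Phi+T).\tag{9}$$

For positive semidefinite $U,V$ we have $2\sqrt{\langle U,V\rangle}\ge\|U+V\|-\|U-V\|$. For a balanced block,
$$\|U_{ki}+V_{ki}\|-\|U_{ki}-V_{ki}\|\ge(f_{ki}/2-1/m)/\sqrt d.\tag{10}$$
With $\Gamma_k=\mathbb E|\langle\xi^k,\zeta^k\rangle|$, it follows from (3) that balanced blocks satisfy $f_{k1}\le4\sqrt{d\Gamma_k}+2/m$.

In (7) take $i(k)=1$ for balanced blocks and $i(k)=2$ for the others, and call the two parts of the right-hand sum $Z_1$ and $Z_2$. Put $\Gamma=\sum\Gamma_k$. Independence gives $\mathbb EZ_1=O(\Gamma+1/m)$. Both $\mathbb E|M_{k2}\xi^k|$ and $\mathbb E|M_{k2}^{-\top}\zeta^k|$ are at most $\sqrt{f_{k2}}+f_{k2}$, so (5) and (8) give $\mathbb EZ_2=O(1)$. Hence (7) yields $\Gamma=O(\eta(1+\Gamma))$. We fix $\eta_0$ small enough that this implies
$$\Gamma=O(\eta),\qquad\mathbb EZ_1=O(\eta).$$
In particular, balanced blocks have $f_{k1}=O(1)$, and therefore $F_k=O(f_{k2})$.

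Let $K_1$ be a large constant. Discard those $\xi$ for which the sum of $\chi(|M_{k2}\xi^k|)$ over the unbalanced blocks exceeds $K_1$, and treat $\zeta$ likewise. By (8), the discarded sets have probability $O(1/K_1)$. Let $U_k',V_k'$ be the parts of the integrals $U_{k2},V_{k2}$ over the retained sets. By (9),
$$\sum_k\operatorname{tr}(U_{k2}-U_k'+V_{k2}-V_k')=O((\Phi+T)/K_1).\tag{11}$$
Retained pairs have $Z_2\le K_1+K_1^2$. The function $\omega$ is increasing and superadditive, and $\omega(s+t)\le2s+4t^2$. Thus (3) and (7) give
$$\sum_k\langle U_k',V_k'\rangle=O(\eta\,\mathbb EZ_1+\eta^2K_1^4)=O(\eta^2K_1^4).$$
Sum (10) with $i=2$ over the balanced blocks, and use (8), (11) and the Cauchy–Schwarz inequality:
$$\Phi=O\Big(1+\sum_k\sqrt{\langle U_k',V_k'\rangle}+\frac{\Phi+T}{K_1}\Big)=O\Big(1+K_1^2\eta\sqrt m+\frac{\Phi+T}{K_1}\Big).$$
For $K_1$ large this gives $\Phi=O(T)$. By (9) the size is $O(T)$, and we choose $K$ to be at least four times the implied constant. q.e.d.

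We now assemble the method. Given a center with $G>\varepsilon/2$, the identity matrices have size at most $1$ at scale $\lambda=1/(4\sqrt{md})$. Apply Lemma 1c, double $\lambda$, and repeat. This is permitted because $\chi(2s)\le4\chi(s)$. A family of size at most $KT$ has $Z\le m(KT/\lambda)^2$. By the second inequality in (2), one of the candidate sets is therefore empty after $O(\Lambda)$ repetitions and a final survey.

If $\mathcal P$ is empty, the minimax theorem provides convex combinations of cuts whose sum $\ell'$ has $\min_S\ell'=\min_S\hat g>\varphi_0+G/8$.

If $\mathcal D$ is empty, it provides $x'\in S$ with $\langle x',v\rangle-\hat h(v)<g(x)-G/8$ whenever all $|v^k|\le1$. Taking for $v$ a subgradient at $x'$ gives $g(x')<g(x)-G/8$.

In either case we obtain a center with gap at most $7G/8$. One evaluation of every block at a point of $S$ gives an initial gap of at most $2m\sqrt d$, so $O(\Lambda)$ centers bring the gap down to $\varepsilon/2$. In all there are $O(T\Lambda^3)$ rounds and $O(\Lambda^6)$ surveys per block. Each survey costs $O(\eta^{-(d-2)/2}\Lambda^7)$ evaluations.

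Finally, $\varphi_0=\sup_{y'\in Y}\min_C[\ell-\langle\cdot,y'\rangle]$ by the minimax theorem. Choose $y'\in Y$ within $\varepsilon/2$ of the supremum. Since $\ell\le g$, we have $-h(y')\ge\varphi_0-\varepsilon/2$, so $(x,y')$ is an $\varepsilon$-saddle point. q.e.d.

### 2.2. Lower bounds

The next theorem applies even when no dual vector is requested.

**Theorem 2.** *Fix $d\ge3$ and $\rho>0$, and let $m$ be sufficiently large. Suppose that the positive integers $R,Q$ satisfy*
$$R\,Q^{2/(d-2)}\le m^{1/2-\rho}.$$
*Then there is a finite family of problems $\mathcal A$, with piecewise linear blocks and a common polyhedral cone, with the following property. No method using at most $R$ rounds and $Q$ evaluations per block, even a randomized one, finds for each of them with probability at least $2/3$ a point $x\in S$ with $g(x)\le\varphi+m^{-1/2}$.*

**Proof.** Notation is chosen afresh, and constants may depend on $\rho$. We hide a chain of pointers in the blocks, and arrange that an approximate solution reveals the end of the chain.

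*Parameters.* Let $b$ be a prime in $[m^{\rho/4},2m^{\rho/4}]$, and let $H$ be the least integer with $b^H>R$. Thus $H=O(1)$. Put
$$n=\lceil(Q\ln^2m)^{1/(d-2)}\rceil,\quad N=n^{d-2},\quad r=\lceil6\log_2m\rceil,\quad D=\lceil dr\log_bm\rceil,$$
$$A=40dn^2,\qquad\Delta=drA,\qquad B=4bHD^H\Delta.$$
For $0\le h\le H$ let $q_h$ be a prime in $[Bb^h,2Bb^h]$.

*Blocks.* Let $\Theta=\{1,\dots,n\}^{d-2}$. For $\theta\in\Theta$ and $\sigma=\pm1$ put $z_\pm=4\theta\pm\sigma e_1$, where $e_1$ is the first unit vector, and define
$$a(\theta,\sigma)=(z_+,\,1,\,|z_+|^2),\qquad c(\theta,\sigma)=(2z_-,\,4-|z_-|^2,\,-1).$$
These vectors of $E_d$ have norm at most $A$, and
$$\langle a(\theta,\sigma),c(\theta',\sigma')\rangle=4-|4(\theta-\theta')+(\sigma+\sigma')e_1|^2.\tag{12}$$
If $\theta=\theta'$, this is $0$ for equal signs and $4$ for opposite signs. If $\theta\ne\theta'$, it lies in $[-16dn^2,0]$.

Block $k$ holds an unknown sign $\sigma_k(\theta)$ for every $\theta\in\Theta$. On $[-1,1]^d$ it is
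$$g_k(x^k)=\max\Big(0,\ \max_\theta\langle x^k,c(\theta,\sigma_k(\theta))\rangle/A\Big).$$
An evaluation reports the first maximizing linear function in a fixed order, so it has at most $2N+1$ outcomes. There is also a known scalar block $g_0(x^0)=-x^0$ on $[-1,1]$.

*Stations.* A *layer* of prime order $q>n$ consists of $q^2$ blocks, indexed by the points of $\mathbb F_q^2$. A *position* is a block together with some $\theta$. Through that block passes exactly one curve
$$\{(s,\ \theta_0+\theta_1s+\dots+\theta_{d-2}s^{d-2})\mid s\in\mathbb F_q\},\qquad\theta_0\in\mathbb F_q.$$
For a position $z$ and $j\in\mathbb F_q$, let $z+j$ be the position with the same $\theta$ and curve whose abscissa is larger by $j$. Curves with different $\theta$ share at most $d-2$ blocks.

A *station* consists of $r$ layers of the same order. A *pointer* $u=(u^1,\dots,u^r)$ is a choice of one position in each layer. It *visits* the positions $u^i+j$. Its *word* in $\{\pm1\}^q$ has as $j$th letter the product of the signs at $u^1+j,\dots,u^r+j$.

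*Paths.* Take the complete $b$-ary tree of height $H$, with the children of each vertex labeled by $\mathbb F_b$. Number its vertices $1,\dots,T$ in preorder, so that $T>R$. Write $\pi(t)$ for the parent of $t$, with $\pi(1)=1$. A vertex of height $h$ owns $b^{H-h}$ stations of order $q_h$, indexed by $\mathbb F_b^{H-h}$. The number of blocks is at most
$$1+4(H+1)rb^{2H}B^2\le b^4R^2Q^{4/(d-2)}(\ln m)^{O(1)}\le m,$$
and we add zero blocks to reach $m$.

There are at most $m^{dr}\le b^D$ pointers of each order. Assign distinct polynomials of degree less than $D$ over $\mathbb F_b$ to the pointers of each order.

A *path* consists of a pointer $u_t$ of the proper order for each vertex $t$, with $u_1$ fixed, and an *answer* $u_{T+1}\in\{\text{yes},\text{no}\}$. It applies $u_t$ at one station of $t$, chosen recursively. The station index of a child is that of its parent, followed by the value of the polynomial of the parent's pointer at the child's label.

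The *record* of $t$ is $(u_s\mid\pi(t)\le s\le t+1)$. At height $h$ it has at most $3b^{h+1}$ entries, so there are at most $\exp(q_h/8)$ possible records. A Hamming ball of radius $q_h/4$ occupies at most the fraction $\exp(-q_h/8)$ of the cube. Hence we can greedily assign to the possible records codewords at mutual distance at least $q_h/4$.

The signs *obey* a path at $t$ if the word of $u_t$ is the codeword of the record of $t$. They obey the path if they do so at every vertex.

*The cone.* For every path with answer yes and every assignment of signs obeying it, form a vector as follows. Put $x^0=1$, put $x^k=a(\theta,\sigma_k(\theta))$ if the path visits position $(k,\theta)$, and put $x^k=0$ otherwise. Let $X$ be the convex cone generated by these vectors.

**Lemma 2a.** *If the signs $\sigma'$ obey a path $u'$ with answer no, then every $x\in X$ satisfies*
$$\sum_{(k,\theta)\text{ visited by }u'}\langle x^k,c(\theta,\sigma_k'(\theta))\rangle\ge2Ax^0.$$

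**Proof.** It suffices to consider a generator, with path $u$. By (12), each vertex contributes at least $-\Delta$ to the sum, and it contributes $0$ if the paths use different stations there. If they use the same station and pointer, the contribution is nonnegative. If moreover the records differ, it is at least $q_h$, because at least $q_h/4$ visited signs differ.

Call $t$ *split* if the paths use the same station at $t$, and $u_s\ne u_s'$ for some $s$ with $\pi(t)\le s\le t$. We claim that the subtree of a split vertex of height $h$ contributes at least
$$-\Delta(1+D+\dots+D^h)\ge-2D^H\Delta.$$
If $u_t=u_t'$, then $t$ contributes at least $q_h\ge2b^h\Delta$, which covers all possible losses in the subtree. If $u_t\ne u_t'$, their polynomials agree at fewer than $D$ labels. The corresponding children are split, and the paths use different stations throughout the subtrees of the other children. The claim follows by induction on $h$.

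Let $t+1$ be the first index at which the paths differ. The vertices before $t$ contribute nonnegative amounts, and $t$ contributes at least $B$. The later vertices form at most $bH$ subtrees, whose roots $t'$ satisfy $\pi(t')\le t<t'$ and are therefore split. The total is at least $B-2bHD^H\Delta\ge2A$. q.e.d.

**Lemma 2b.** *Choose a path uniformly, and then choose signs uniformly among those obeying it. A deterministic method with $R$ rounds and $Q$ evaluations per block guesses the answer with probability less than $2/3$.*

**Proof.** Add empty rounds so that there are $T-1$. Write the transcript with one message per block per round. In round $s$, list first the blocks owned by vertices $t>s$. This is legitimate because messages in one round do not depend on each other.

The signs producing a given prefix $\tau$ form a product $\prod A_k(\tau)$ of subsets of $\{\pm1\}^N$. Let $\beta_k\in E_N$ be the mean of $A_k(\tau)$, and let $\nu_k$ be its density in the cube. Jensen's inequality, applied to $\exp\langle\beta_k,\sigma_k\rangle$, gives $\exp(|\beta_k|^2)\le\exp(|\beta_k|^2/2)/\nu_k$. Thus $|\beta_k|^2\le2\ln(1/\nu_k)$.

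Call $\tau$ *thick* if $\nu_k\ge(2N+1)^{-Q}/(100m)$ for all $k$. A thick prefix then has $|\beta_k|^2\le N/2$. Given the path and the other blocks, $\sigma_k$ is uniform on the cube or on half of it, and gives rise to at most $(2N+1)^Q$ transcripts. Hence the complete transcript, and with it every prefix, is thick with probability at least $0.98$.

Let $P_s$ be the distribution in which the path is uniform and the signs are uniform subject to obeying it at the vertices $1,\dots,s$. The actual distribution is $P_T$. Let $W_{tj}$ be the product of the entries of the $\beta_k$ at the $r$ positions making up letter $j$ at vertex $t$. A path visits each block at most once, so
$$P_s(\tau,u)=P_0(\tau,u)\prod_{t\le s}\prod_j(1\pm W_{tj}),\tag{13}$$
with signs given by the codewords. There are at most $m$ factors.

Put $\gamma=1/(10m)$. Call a prefix ending in round $s$ *exposed* for $u$ if $|W_{tj}|>\gamma$ for some $t>s$ and some $j$.

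Consider the first exposed prefix. Its last message comes from a vertex $t>s$ and changes only one $W_{tj}$. The blocks of vertex $s$ have not yet been listed in this round, so their factors are still those of the end of round $s-1$. Therefore all but one of the $W_{tj}$ with $t\ge s$ have absolute value at most $\gamma$, and (13) gives
$$P_T(\tau,u)\le2(1+\gamma)^mP_{s-1}(\tau,u)\le3P_{s-1}(\tau,u).$$

Under $P_{s-1}$, a pointer $u_t$ with $t>s$ is independent of the signs and of all earlier pointers. Given these, the $r$ positions of any letter are independent and uniform in their layers. For a thick prefix this gives $\mathbb EW_{tj}^2\le2^{-r}$. Sum over at most $m^2$ prefix lengths and $m$ letters. The $P_T$-probability that the transcript is thick and has an exposed prefix is then at most
$$3m^32^{-r}/\gamma^2\le300/m.$$

For a complete transcript that is not exposed, (13) gives $P_T\le\exp(0.1)P_{T-1}$. Under $P_{T-1}$ the answer is independent of the transcript. The probability of a correct guess is therefore at most $\frac12\exp(0.1)+0.02+300/m<2/3$. q.e.d.

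Our family consists of the assignments of signs that obey some path. Suppose that $x\in S$ and $g(x)\le\varphi+m^{-1/2}$.

If the answer is yes, the corresponding generator divided by $A$ is feasible and has value $-1/A$, by (12). Hence $x^0\ge1/A-m^{-1/2}$.

If the answer is no, Lemma 2a gives $g(x)\ge x^0\ge0$ on $S$. Hence $\varphi=0$ and $x^0\le m^{-1/2}$.

Since $2A<\sqrt m$, the point $x$ determines the answer. Fixing the random choices of a successful method would now contradict Lemma 2b. q.e.d.

Lemma 2b uses only the number of outcomes of an evaluation. The theorem therefore remains true if an evaluation is replaced by any question about one block that has an answer of $O(\ln m)$ bits.

Theorem 1, with $T$ a small constant multiple of $R/\Lambda^3$, combines with Theorem 2 to give the following corollary.

**Corollary 2A.** *Fix $d\ge2$ and $c\ge1/2$, and let $\ln^4m\le R\le\sqrt m$. The least number of evaluations per block with which $R$ rounds suffice to find an $m^{-c}$-saddle point for every problem $\mathcal A$ is*
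$$(m/R^2)^{(d-2)/4}\,m^{o(1)},$$
*both for deterministic methods and for randomized methods that succeed with probability $2/3$.*

## 3. The constrained case

We use the formulation of [1]. The functions $g_k$, $k\in\{0\}\cup I\cup J$, are closed and convex, and $X$ is a closed convex cone. The function $g_j^+(x^j,\kappa_j)$ is the closure of $\kappa_jg_j(x^j/\kappa_j)$, $\kappa_j>0$.

**PROBLEM A.** *Find the minimum $\varphi$ of*
$$G(x,\kappa)=g_0(x^0)+\sum_Jg_j^+(x^j,\kappa_j)$$
*subject to $x\in X$ and $g_i(x^i)\le0$, $i\in I$.*

Suppose that each $g_k$ is a sum of closed convex functions $g_{kl}$ of disjoint groups of variables. The groups have at most $d$ variables for $k=0$ and at most $d-1$ otherwise. The *terms* are the functions $g_{0l}$, $g_{il}$ and $g_{jl}^+$. They take the place of the blocks, and $m$ is now their number.

**DEFINITION.** Problem A is *$B$-bounded*, where $B\ge1$, if each term comes with a known compact convex subset of its domain such that:

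(I) on that set the coordinates, the values and the norms of the returned subgradients are at most $B$ in absolute value;

(II) some optimal solution lies in these sets.

An *$\varepsilon$-solution* is a point $(x,\kappa)$ in these sets with $x\in X$, $G(x,\kappa)\le\varphi+\varepsilon$ and $g_i(x^i)\le\varepsilon$ for $i\in I$.

**Theorem 3.** *For $B$-bounded problems A of this form:*

*(i) if $d\ge2$, $0<\varepsilon\le1$ and $1\le T\le\sqrt m$, an $\varepsilon$-solution can be found within the bounds of Theorem 1, with $\Lambda=\ln(3mB/\varepsilon)$;*

*(ii) if $d\ge3$ and $\rho>0$ are fixed and $m$ is large, any method that finds $m^{-2}$-solutions with probability $2/3$ in $R$ rounds with $Q$ evaluations per term has $R\,Q^{2/(d-2)}>m^{1/2-\rho}$, even when $J=\emptyset$ and $B=\sqrt d$.*

**Proof.** (i) Give each term $g_{jl}^+$ its own copy of $\kappa_j$. Give each term $g_{il}$ a variable $\alpha_{il}\in[-B,B]$, and replace it by the objective block
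$$P\max(g_{il}-\alpha_{il},0),\qquad P=(2mB+1)/\varepsilon.$$
Add to the cone the conditions that the copies of each $\kappa_j$ agree and that $\sum_l\alpha_{il}\le0$ for each $i\in I$. All blocks now have dimension at most $d$, and the new minimum is at most $\varphi$.

After dividing the variables by $B$ and the objective by $2PB^2$, we can apply Theorem 1. It gives a point whose unscaled penalized value is at most $\varphi+\varepsilon$. Since $G\ge-mB$ and $\varphi\le mB$, the quantities $\max(g_{il}-\alpha_{il},0)$ sum to at most $\varepsilon$ there. The point is therefore an $\varepsilon$-solution.

(ii) Use the construction of Theorem 2 with $\lfloor m/2\rfloor$ blocks and with $\rho/2$ in place of $\rho$. Minimize $-x^0$ over the same cone and domains, subject to the constraints
$$\max_\theta\langle x^k,c(\theta,\sigma_k(\theta))\rangle/A\le0.$$
Every $c(\theta,\sigma)$ has last coordinate $-1$, so each constraint is the sum of a term in $d-1$ variables and a linear term in one variable. Zero terms bring the count to $m$.

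If the answer is yes, an $m^{-2}$-solution has $x^0\ge1/A-m^{-2}$. If the answer is no, Lemma 2a gives $2x^0\le1/m$. The solution again determines the answer, and Lemma 2b applies. q.e.d.

Two questions are left open: whether the lower bound holds for cones with descriptions of polynomial size, and whether the upper bound can be attained in polynomial time for such cones.
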